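# Classification via Sums of Separable Dictionaries: Closing the Diversity Order Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker-structured (K-S) subspace classes can have a smaller diversity order than unstructured subspaces of the same dimension. We study how many Kronecker products must be summed in each class dictionary to remove this gap, for signals of order $K\ge2$ and generic dictionaries whose factors are all tall. First, we show that at least $\lfloor K/2\rfloor+1$ terms are necessary whenever the class subspaces have at least half the ambient dimension. Next, we show that exactly this many terms suffice when every mode is only mildly compressed. Then we show that, in all dimensions, two terms suffice for matrix signals and $12K-19$ terms suffice for signals of order $K$. With these numbers of terms, the joint dictionary of any number of classes has maximal rank. Finally, we show that $R$ terms recover at least a fraction $(R-1)/(R+3)$ of the unstructured diversity order, whatever the value of $K$.

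## I. Introduction

Images, videos and volumetric scans are often classified by assigning a subspace to each class. A general basis for such a subspace is expensive to store. The *Kronecker-structured* (K-S) model reduces the cost by using one small dictionary for each mode of the signal.

Jindal and Nokleby [1] measured the price of this economy through the *diversity order*, the exponent with which the misclassification probability decays as the noise vanishes. For $m_1\times m_2$ signals with $n_1\times n_2$ coefficients, they showed that generic K-S classes have diversity order

$$n_1n_2-[2n_1-m_1]^+[2n_2-m_2]^+. \tag{1}$$

Unstructured $N$-dimensional subspaces of $\mathbb R^M$ achieve $\min\{N,M-N\}$ [2]. With $N=n_1n_2$ and $M=m_1m_2$, this is strictly larger than (1) whenever $n_k<m_k<2n_k$ in both modes. The difference is the *diversity order gap*.

A natural remedy is to let each dictionary be a sum of $R$ Kronecker products. Such dictionaries of low *separation rank* have been studied for learning and representation [3], [4]. In this paper, we ask how large $R$ must be for the gap to vanish. For matrices, two terms suffice. For tensors of order $K$ with $M\le2N$, the required number is $\Theta(K)$, uniformly in the dimensions.

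The question concerns the generic rank of a structured matrix. The closest work we know is by Gesmundo, Lysikov and Steffan [5], who compute, for most dimensions, the generic rank of a single sum of Kronecker products of *two* factors. Two-factor problems, including ours for $K=2$, can be phrased through quiver representations and evaluated for given dimensions by Schofield's recursion [6]. This description does not carry over directly to three or more factors. The general theorem of Taveira Blomenhofer and Casarotti [7] applies to any order and confines failures of maximal rank to a window of about $N$ values of the number of classes. It does not decide the two-class problem when $M$ is comparable to $N$.

Our constructions use extra Kronecker terms to cut the coefficient array into independently placed pieces, and then spread these pieces evenly over the signal array. They borrow several known ideas:

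- the Vandermonde argument for Khatri–Rao products [8];
- induction by splitting a mode, as used for secant varieties [9];
- passing a remainder from one slice to the next, as in spectral tetris [10].

In Section II, we describe the model. In Section III, we bound the gap from below. In Section IV, we construct dictionaries that close it. In Section V, we study a bounded number of terms, and in Section VI we give examples.

## II. Problem Definition

### A. Signal Model

Fix $K\ge2$ and integers $1\le n_k<m_k$ for $1\le k\le K$. Write

$$M=\prod_k m_k,\qquad N=\prod_k n_k,\qquad c_k=m_k-n_k,\qquad [n]=\{1,\dots,n\}.$$

There are $L\ge2$ equally likely classes. A vectorized signal from class $l$ is

$$\mathbf y=\mathbf D_l\mathbf x+\mathbf z,\qquad 
\mathbf D_l=\sum_{r=1}^R \mathbf A_{l,r,1}\otimes\cdots\otimes\mathbf A_{l,r,K}. \tag{2}$$

Here $\mathbf A_{l,r,k}\in\mathbb R^{m_k\times n_k}$, and $\mathbf x\sim\mathcal N(0,\mathbf I_N)$ and $\mathbf z\sim\mathcal N(0,\sigma^2\mathbf I_M)$ are independent. Each class has $R\sum_k m_kn_k$ parameters, compared with $MN$ for an unstructured dictionary. The model of [1] is the case $K=2$, $R=1$.

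Let $\rho(L,R)$ be the largest possible rank of $[\mathbf D_1\ \cdots\ \mathbf D_L]$. It is nondecreasing in $R$. The minors of this matrix are integer polynomials in the factors. Hence the largest rank is the same over $\mathbb R$ and $\mathbb C$, and almost every real choice of factors attains it.

### B. Diversity Order

Let $P_e$ be the error probability of the maximum-likelihood classifier. The diversity order is $d=\lim_{\sigma\to0}\log P_e/\log\sigma$. The next lemma is [1, Theorem 1] without the Kronecker assumption. We include a proof in Appendix A.

**Lemma 1.** *If every $\mathbf D_l$ has rank $N$, then $d=\min_{i\ne j}\operatorname{rank}[\mathbf D_i\ \mathbf D_j]-N$.*

Almost every problem of the form (2) therefore has diversity order $d_R=\rho(2,R)-N$. With $d_{\rm STD}=\min\{N,M-N\}$, the gap is

$$\gamma_R=d_{\rm STD}-d_R=\min\{2N,M\}-\rho(2,R).$$

We write $R^*$ for the smallest $R$ with $\gamma_R=0$.

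## III. Diversity Order Gap

Each mode can annihilate one Kronecker term. This limits every dictionary of the form (2), however it is designed.

**Theorem 1.** *Suppose $M\le2N$. Then*

$$R^*\ge\lfloor K/2\rfloor+1.$$

*Moreover, for any $R$ such that $2Rc_k\le m_k$ for all $k$,*

$$\gamma_R\ge\sum_{j=0}^{2R}(-1)^j\binom{2R}{j}\prod_{k=1}^K(m_k-jc_k). \tag{3}$$

*Proof.* Since $M\le2N$, the gap is the generic dimension of the left null space of $[\mathbf D_1\ \mathbf D_2]$. Number the terms of the two classes $1,\dots,2R$. Let $\mathcal N_{r,k}\ne\{0\}$ be the left null space of the $k$th factor of term $r$. A vector $\mathbf v_1\otimes\cdots\otimes\mathbf v_K$ annihilates term $r$ as soon as $\mathbf v_k\in\mathcal N_{r,k}$ for one $k$.

If $2R\le K$, choose nonzero $\mathbf v_r\in\mathcal N_{r,r}$ for $r\le2R$, and any nonzero vectors in the other modes. Their product annihilates both dictionaries, so $\gamma_R\ge1$.

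Now let $2Rc_k\le m_k$ for all $k$. Generically, $\mathcal N_{1,k},\dots,\mathcal N_{2R,k}$ are independent subspaces of dimension $c_k$. Extend their bases to a basis of $\mathbb R^{m_k}$, and form the product basis of $\mathbb R^M$. Given $j$ terms, exactly $\prod_k(m_k-jc_k)$ basis vectors have no factor in a null space of those terms. By inclusion–exclusion, the right side of (3) counts the basis vectors that have such a factor for every term. All of them annihilate both dictionaries. ∎

For $K=2$ and $R=1$, the bound (3) equals $2c_1c_2$, which is the exact gap found in [1] for this regime.

## IV. Closing the Diversity Order Gap

### A. Cutting and Slicing

Let $B_k=[n_1]\times\cdots\times[n_k]$ and $M_k=m_1\cdots m_k$. The cells of $B_k$ index the columns of a Kronecker product of $k$ factors.

A *piece* of order $k$ is a pair $(S,t)$ with $S\subseteq B_k$ and $t\ge1$. It represents the columns indexed by $S$ in a sum of $t$ Kronecker products. For a list of pieces of order $k$, we use the following terms.

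- Its *rank* is the generic rank of all these columns together, where different pieces have independent parameters.
- Its *volume* is $V=\sum|S|$.
- It is *full* if its rank is $\min\{V,M_k\}$.

Thus $\rho(L,R)$ is the rank of $L$ copies of $(B_K,R)$. Permuting the indices of a mode within one piece does not change the rank.

A function on $B_k$ is *additive* if it has the form $w(\omega)=\sum_i w_i(\omega_i)$. For example, the position of a cell in the lexicographic order of a box is additive.

**Lemma 2 (Cutting).** *Let $w$ be additive and nowhere zero on $S$. Replacing a piece $(S,t_1+t_2)$ by the pieces $(S\cap\{w<0\},t_1)$ and $(S\cap\{w>0\},t_2)$ cannot increase the rank of a list.*

*Proof.* Choose parameters that attain the rank of the new list, and let $\mathbf D'$ and $\mathbf D''$ be the matrices of the two new pieces. Put

$$\mathbf E=\bigotimes_i\operatorname{diag}\big(\epsilon^{w_i(1)},\dots,\epsilon^{w_i(n_i)}\big).$$

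Then $\mathbf D'\mathbf E+\mathbf D''$ is a sum of $t_1+t_2$ Kronecker products, and its column $\omega$ is $\epsilon^{w(\omega)}\mathbf D'_\omega+\mathbf D''_\omega$.

Let $\epsilon\downarrow0$. If $w(\omega)>0$, this column tends to $\mathbf D''_\omega$. If $w(\omega)<0$, it tends to $\mathbf D'_\omega$ after rescaling. Rank cannot increase in a limit. ∎

The $i$th *slice* of $S\subseteq B_k$ is $S^{(i)}=\{\omega'\in B_{k-1}:(\omega',i)\in S\}$.

**Lemma 3 (Slicing).** *For each piece $(S,t)$ in a list of order $k\ge2$, choose an injection $\pi:[n_k]\to[m_k]$, and put $(S^{(i)},t)$ into the list $\mathcal L_{\pi(i)}$ for every $i$. Then the original list has rank at least $\sum_{j=1}^{m_k}\operatorname{rank}\mathcal L_j$.*

*Proof.* In every term of a piece, let the last factor be the zero-one matrix of its injection. Choose all other factors generically. Up to row and column permutations, the resulting matrix is block diagonal, with one block for each $j$. Each piece contributes at most one slice to block $j$, so this block is a generic instance of $\mathcal L_j$. ∎

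**Lemma 4.** *A list of order $k$ is full if all its sets lie in $\{1\}^{k-1}\times[n_k]$. In particular, every list of order one is full.*

*Proof.* Let $e_i=m_{i+1}\cdots m_k$, with $e_k=1$. For $z\in\mathbb C$,

$$(1,z,\dots,z^{M_k-1})^T=\bigotimes_{i=1}^k(1,z^{e_i},\dots,z^{(m_i-1)e_i})^T.$$

Let $\zeta$ be a primitive $m_k$th root of unity. Assign this vector, with $z=a\zeta^j$, to the cell $(1,\dots,1,j)$ of the $a$th piece. The first $k-1$ factors do not depend on $j$, because $m_k$ divides $e_i$ for $i<k$. The columns of each piece therefore come from a single Kronecker product. All the nodes $z$ are distinct, so together the columns form a Vandermonde matrix of maximal rank. ∎

### B. Exact Number of Terms under Mild Compression

**Theorem 2.** *Let $R=\lfloor K/2\rfloor+1$. Suppose that*

$$n_1\ge(4R-2)\Big\lceil\frac{m_1}{4R}\Big\rceil
\quad\text{and}\quad n_k\ge R(2R-1)c_k\ \text{ for } k\ge2. \tag{4}$$

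*Then $\rho(2,R)=M$ and $R^*=\lfloor K/2\rfloor+1$. Condition (4) holds, in particular, if $n_k\ge2(K+2)^2c_k$ for every $k$.*

*Proof.* Put $T=2R\ge K+1$. Number the terms $1,\dots,T$, with $R$ terms in each class.

For each $k\ge2$, condition (4) allows the following choices.

- Take disjoint sets $C_{1,k},\dots,C_{T,k}\subseteq[m_k]$ of size $c_k$, and call their union $C_k$.
- Take sets $Z_{1,k},\dots,Z_{T,k}\subseteq[n_k]$ of size $(T-1)c_k$, so that those belonging to the same class are disjoint.
- Take bijections $\pi_{r,k}:[n_k]\to[m_k]\setminus C_{r,k}$ that map $Z_{r,k}$ onto $C_k\setminus C_{r,k}$.

For $\omega'=(\omega_2,\dots,\omega_K)$, let $s_r(\omega')$ be the number of modes $k\ge2$ with $\omega_k\in Z_{r,k}$. Define

$$\beta=\lceil m_1/(2T)\rceil,\qquad h_r(\omega')=\beta\,(2+s_r(\omega')).$$

Within one class, $\sum_r s_r\le K-1\le T-2$. Hence $\sum_r h_r\le\beta(2T-2)\le n_1$.

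In each class, divide every fiber $[n_1]\times\{\omega'\}$ into consecutive intervals of lengths $h_r(\omega')$, and discard any remaining cells. The endpoints of these intervals are additive functions of $\omega'$. Repeated use of Lemma 2 therefore reduces the problem to $T$ one-term pieces, where piece $r$ has $h_r(\omega')$ cells in fiber $\omega'$.

Now apply Lemma 3 in modes $K,\dots,2$, using the injections $\pi_{r,k}$. This gives a list of order one for every $\nu\in[m_2]\times\cdots\times[m_K]$. Suppose that $\nu_k\in C_k$ for exactly $s$ modes, so $s\le T-2$. Piece $r$ is absent from this list only if $\nu_k\in C_{r,k}$ for some $k$. At least $T-s$ pieces are therefore present, and each contributes $\beta(2+s)$ cells. The volume is at least

$$\beta(T-s)(2+s)=\beta\big(2T+s(T-2-s)\big)\ge m_1.$$

By Lemma 4, every one of these lists has rank $m_1$. Hence $\rho(2,R)=M$. This forces $M\le2N$, so Theorem 1 gives $R^*=R$.

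For the last assertion, $T\le K+2$ gives $n_k\ge2T^2c_k$, which implies the second condition in (4). It also gives $n_1\ge(T-1)(c_1+2T-1)$, and so

$$(2T-2)\beta\le(1-1/T)(n_1+c_1+2T-1)\le n_1. \qquad∎$$

### C. Arbitrary Dimensions

The preceding construction wastes columns. When $LN=M$, no column may be wasted, and the slices must be balanced exactly. We achieve this by holding back some two-term pieces and spending a few of them in each mode.

Fix $k_0\in[K]$ and $h\in[n_{k_0}]$. For $k\ge k_0$, let

$$Q_k=\{1\}^{k_0-1}\times[h]\times[n_{k_0+1}]\times\cdots\times[n_k].$$

We call the piece $(Q_k,2)$ a *reserve*. With $\xi_k=m_k/n_k$, define

$$G_{k_0}=0,\qquad G_k=\lceil\xi_kG_{k-1}\rceil+\lceil\xi_k\rceil. \tag{5}$$

**Lemma 5 (Balancing).** *A list of order $k\ge k_0$ is full if all its sets lie in $Q_k$ and it contains at least $G_k$ reserves.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *Let $K=2$. For all $n_k<m_k$ and all $L$,*

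$$\rho(L,2)=\min\{LN,M\}.$$

*Consequently, $R^*=2$ if $m_1<2n_1$ and $m_2<2n_2$, and $R^*=1$ otherwise.*

*Proof.* Take $k_0=1$ and $h=n_1$. Each class is then a reserve, and $G_2=\lceil\xi_2\rceil$. If $L\ge G_2$, Lemma 5 gives the rank. Otherwise $Ln_2<m_2$, and placing the classes on disjoint coordinates of mode two makes all $LN$ columns independent. The value of $R^*$ follows by comparing (1) with $d_{\rm STD}$. ∎

**Theorem 4.** *Let $K\ge2$ and $R\ge12K-19$. For all $n_k<m_k$ and all $L$,*

$$\rho(L,R)=\min\{LN,M\}.$$

*Proof.* Put $q=3K-4$, so that $12K-19=4q-3$. If $N<q$, cut each class into single cells by Lemma 2, move each cell to $(1,\dots,1)$, and apply Lemma 4.

Otherwise, let $k_0$ be the first index with $n_1\cdots n_{k_0}\ge q$. Set

$$P=n_1\cdots n_{k_0-1}<q,\qquad g=\lceil q/P\rceil\le n_{k_0},\qquad h=\lfloor n_{k_0}/g\rfloor.$$

Divide $[n_{k_0}]$ into consecutive intervals of length $h$, the last possibly shorter. At least $g$ of them have length $h$. There are at most $2g-1$ in all, because $n_{k_0}\le gh+g-1\le(2g-1)h$.

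Fixing the first $k_0-1$ coordinates and one such interval defines a lexicographic interval of $B_K$. These sets partition $B_K$, and their number is at most

$$P(2g-1)=2P(g-1)+P\le3(q-1).$$

After indices are permuted, each set lies in $Q_K$, and at least $Pg\ge q$ of them equal $Q_K$. Give two terms to $q$ of the latter, and one term to every other set. This uses at most $4q-3$ terms per class. By Lemma 2, it suffices to show that the resulting list is full. It contains $Lq$ reserves.

If $k_0=K$, then $G_K=0$. Otherwise, (5) and $\xi_k>1$ give $G_{k_0+1}\le2\xi_{k_0+1}$ and $G_k\le\xi_k(G_{k-1}+3)$, so

$$G_K\le\big(3(K-k_0)-1\big)\,\xi_{k_0+1}\cdots\xi_K.$$

In both cases $G_K\le qM/N$.

If $LN\ge M$, then $Lq\ge G_K$ and Lemma 5 applies.

If $LN<M$, append $\lfloor(M-LN)/|Q_K|\rfloor$ further reserves. The volume is still at most $M$. Since $q|Q_K|\le N$, the number of reserves is now at least $\lfloor qM/N\rfloor\ge G_K$. By Lemma 5, all columns of the enlarged list are independent. In particular, the original $LN$ columns are independent. ∎

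Combining Theorems 1 and 4 determines the growth of $R^*$.

**Corollary 1.** *If $M\le2N$, then $\lfloor K/2\rfloor+1\le R^*\le12K-19$. The upper bound also holds when $M>2N$.*

Theorems 3 and 4 also bear on the K-SLD² classifier of [1], which solves a least-squares problem over the joint dictionary of all classes. Its solution is unique only if that dictionary has rank $LN$. With one term per class, this can fail for $L=2$ even though $2N\le M$. For matrix signals with two generic terms per class, it holds for every $L\le M/N$.

## V. Diversity Order with a Bounded Number of Terms

Although closing the gap can require $\Theta(K)$ terms, most of it can be removed with a number of terms that does not depend on $K$.

**Theorem 5.** *For all $K\ge2$, all $n_k<m_k$ and all $R\ge1$,*

$$\gamma_R\le\frac{4}{R+3}\,d_{\rm STD}.$$

*Conversely, there is a sequence of dimensions with $K\to\infty$ along which $\liminf\gamma_R/d_{\rm STD}\ge2\cdot4^{-R}$ for every fixed $R$.*

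*Proof.* Let $\mathbf W=[\mathbf D_1\ \mathbf D_2]$ have rank $\rho=\rho(2,R)\ge N$, and let $\mathcal C$ be its left null space. Its kernel has dimension $2N-\rho$. The projection $\mathcal U$ of this kernel onto one of the two classes, say the first, has dimension at least $(2N-\rho)/2$.

By Lemma 6 in Appendix C, there is a Kronecker product $\mathbf T$ for which the bilinear form $\mathbf v^T\mathbf T\mathbf u$ on $\mathcal C\times\mathcal U$ has rank at least $\dim\mathcal C\,\dim\mathcal U/M$.

We use a standard perturbation step (cf. [11]). In bases where $\mathbf W=\operatorname{diag}(\mathbf I_\rho,0)$, the Schur complement of the leading block of $\mathbf W+\epsilon\mathbf W'$ is $\epsilon\mathbf W'_{22}+O(\epsilon^2)$. The rank therefore rises by at least $\operatorname{rank}\mathbf W'_{22}$ for small $\epsilon\ne0$. For $\mathbf W'=[\mathbf T\ \ 0]$, this is the rank of the form above. Thus

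$$\gamma_R-\gamma_{R+1}\ge\frac{(2N-\rho)(M-\rho)}{2M}. \tag{6}$$

**Case 1:** $M\ge2N$. Here $d_{\rm STD}=N$, $2N-\rho=\gamma_R$, and $(M-\rho)/M\ge\gamma_R/(2N)$.

**Case 2:** $M<2N$. Here $M-\rho=\gamma_R$, $2M<4N$, and

$$\frac{2N-\rho}{N}\ge1-\frac{\rho-N}{d_{\rm STD}}=\frac{\gamma_R}{d_{\rm STD}}.$$

In both cases, the right side of (6) is at least $\gamma_R^2/(4d_{\rm STD})$. As long as the gap is positive, $1/\gamma_{R+1}\ge1/\gamma_R+1/(4d_{\rm STD})$. Since $\gamma_1\le d_{\rm STD}$, the upper bound follows.

For the converse, take $m_k=m$ and $n_k=m-1$, where $m$ is the smallest positive integer with $(1-1/m)^K\ge1/2$. Then $M\le2N$, $K/m\to\ln2$ and $d_{\rm STD}/M\to1/2$. The right side of (3), divided by $M$, tends to $\sum_j(-1)^j\binom{2R}{j}2^{-j}=4^{-R}$. ∎

## VI. Numerical Examples

The table lists exact values. The one-term diversity order is $d_1=N-\prod_k[2n_k-m_k]^+$, by repeated use of the intersection formula in [1, Lemma 4]. The values of $R^*$ follow from Theorems 2 and 3.

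| Signal size | Coefficient size | $d_1$ | $d_{\rm STD}$ | $R^*$ |
|---|---|---|---|---|
| $3\times3$ | $2\times2$ | 3 | 4 | 2 |
| $32\times32$ | $23\times23$ | 333 | 495 | 2 |
| $8\times7\times7$ | $6\times6\times6$ | 116 | 176 | 2 |
| $12\times16\times16\times16$ | $10\times15\times15\times15$ | 11798 | 15402 | 3 |

In the second row, 2,944 parameters per class give the same diversity order as an unstructured dictionary with 541,696 entries.

## VII. Conclusion

For dictionaries with tall factors, a second Kronecker term removes the diversity order gap of matrix signals. For signals of order $K$ with $M\le2N$, the required number of terms is $\Theta(K)$, and under (4) it is exactly $\lfloor K/2\rfloor+1$.

Two questions remain open. We have not determined whether $\lfloor K/2\rfloor+1$ terms suffice in all dimensions when $K\ge3$. For fixed $R$, we have only placed the worst-case relative gap between $2\cdot4^{-R}$ and $4/(R+3)$.

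## Appendix A: Proof of Lemma 1

Let $p_l$ be the density of class $l$, with covariance $\Sigma_l=\mathbf D_l\mathbf D_l^T+\sigma^2\mathbf I$. Since $LP_e=\int(\sum_lp_l-\max_lp_l)$, the error probability is within constant factors of $\max_{i\ne j}\int\min\{p_i,p_j\}$.

Fix a pair, and let $\rho=\operatorname{rank}[\mathbf D_i\ \mathbf D_j]$. Both covariances have determinant of order $\sigma^{2(M-N)}$, and their average has determinant of order $\sigma^{2(M-\rho)}$. The Bhattacharyya bound gives

$$\int\min\{p_i,p_j\}\le\int\sqrt{p_ip_j}
=\frac{|\Sigma_i|^{1/4}|\Sigma_j|^{1/4}}{|(\Sigma_i+\Sigma_j)/2|^{1/2}}=O(\sigma^{\rho-N}).$$

The two class subspaces intersect in dimension $2N-\rho$. Consider the points $\mathbf u+\mathbf w$ with $\mathbf u$ in the intersection, $\mathbf w$ orthogonal to it, $\|\mathbf u\|\le1$ and $\|\mathbf w\|\le\sigma$. This set has volume of order $\sigma^{M-2N+\rho}$. On it, both densities are at least a constant times $\sigma^{-(M-N)}$. This gives a matching lower bound of order $\sigma^{\rho-N}$. ∎

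## Appendix B: Proof of Lemma 5

We use induction on $k$. The case $k=k_0$ is Lemma 4.

For $k>k_0$, write $m=m_k$, $n=n_k$ and $v=|Q_{k-1}|$, and let $V$ be the volume of the list. Every slice has at most $v$ cells, and each slice of a reserve is a reserve of order $k-1$. We call the indices $j\in[m]$ *targets*. The *load* of a target is the number of cells sent to it. The *spread* of a sequence is its maximum minus its minimum.

We need one observation.

$(*)$ *If two oppositely ordered sequences each have spread at most $v$, then so does their sum.*

Indeed, a difference of two entries of the sum is a number in $[0,v]$ plus a number in $[-v,0]$.

**Step 1: Approximate balance.** Set aside $p=\lceil m/n\rceil$ reserves, which we call *carriers*. Let $e=pn-m$, so $0\le e<n$. Declare $e$ slices of the last carrier *idle*. The other $m$ carrier slices are *active*.

By (5), at least $\xi_kG_{k-1}$ reserves remain. Send their slices, one reserve after another, to the targets in cyclic order. The slices of each reserve go to distinct targets because $n\le m$. Every target receives at least $G_{k-1}$ reserves, and the loads have spread at most $v$.

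Next, place the non-reserve pieces one at a time. Pad the list of slice sizes of a piece with zeros to length $m$, and send larger slices to targets with smaller loads. Place the group of $e$ idle slices in the same way. By $(*)$, the resulting loads $b_1,\dots,b_m$ have spread at most $v$. Their sum is $V-mv$.

**Step 2: Ordering the targets.** Choose $a_j\in\{\lfloor V/m\rfloor,\lceil V/m\rceil\}$ with $\sum_ja_j=V$, giving the larger values to targets with larger $b_j$. By $(*)$, the integers

$$\delta_j=a_j-v-b_j$$

have spread at most $v$. They sum to zero, so $\alpha=-\min_j\delta_j$ and $\alpha'=\max_j\delta_j$ are nonnegative, with $\alpha+\alpha'\le v$.

Renumber the targets as in the one-dimensional Steinitz lemma. When the current partial sum of the $\delta_j$ is nonnegative, take next a remaining target with $\delta_j\le0$. When it is negative, take one with $\delta_j>0$. Such a target exists because the total is zero. All partial sums then lie in $[-\alpha,\alpha']$. Hence the integers

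$$f_j=\alpha+\delta_1+\cdots+\delta_j$$

satisfy $0\le f_j\le v$ and $f_m=f_0$.

**Step 3: Exact balance.** Read target indices modulo $m$. Label the $m$ active slices by $1,\dots,m$. Give the $n-e$ active slices of the last carrier labels $j$ for which target $j+1$ holds no idle slice. There are $m-e\ge n-e$ such labels.

From the active slice labeled $j$, send the first $f_j$ cells in lexicographic order to target $j$. Send the other $v-f_j$ cells to target $j+1$.

To justify this, let $\lambda(\omega')\in[v]$ be the lexicographic position of $\omega'$ in $Q_{k-1}$. For a given carrier, put $F(i)=f_j$ if its $i$th slice has label $j$, and $F(i)=0$ if that slice is idle. Apply Lemma 2 with

$$w(\omega',i)=\lambda(\omega')-F(i)-\tfrac12.$$

The carrier becomes two one-term pieces. The nonempty slices of the first go to distinct targets $j$. Those of the second go to distinct targets $j+1$ and, for the last carrier, to the targets of the idle slices. By the choice of labels, these targets are all distinct. Both placements therefore extend to injections, and Lemma 3 applies.

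The list $\mathcal L_j$ has volume

$$b_j+f_j+(v-f_{j-1})=a_j.$$

Its sets lie in $Q_{k-1}$, and it contains at least $G_{k-1}$ reserves. By induction it is full. The original list thus has rank at least

$$\sum_{j=1}^m\min\{a_j,M_{k-1}\}=\min\{V,M_k\}.$$

The equality holds because every $a_j\ge M_{k-1}$ if $V\ge M_k$, and every $a_j\le M_{k-1}$ otherwise. ∎

## Appendix C: Pairing Subspaces by a Kronecker Product

**Lemma 6.** *For any subspaces $\mathcal C\subseteq\mathbb C^M$ and $\mathcal U\subseteq\mathbb C^N$, there is a matrix $\mathbf T=\bigotimes_k\mathbf T_k$, with $\mathbf T_k\in\mathbb C^{m_k\times n_k}$, such that the form $\mathbf v^T\mathbf T\mathbf u$ on $\mathcal C\times\mathcal U$ has rank at least $\dim\mathcal C\,\dim\mathcal U/M$.*

*Proof.* Let $\phi(\mathcal C,\mathcal U)$ be the largest such rank. It is unchanged when $\prod_kGL(m_k)$ acts on $\mathcal C$ or $\prod_kGL(n_k)$ acts on $\mathcal U$. It cannot increase when we pass to a limit of subspaces.

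Borel's fixed point theorem [12, Theorem 10.4] states that a connected solvable algebraic group acting on a nonempty complete variety has a fixed point. Apply it to the two orbit closures in their Grassmannians. We may then assume that both subspaces are invariant under Kronecker products of invertible upper triangular matrices.

The diagonal matrices act on the standard basis vectors with distinct characters, so both subspaces are coordinate subspaces. Triangular invariance shows that their index sets $I$ and $J$ are closed under decreasing any coordinate. We regard both as decreasing subsets of $\prod_k[m_k]$.

Take each $\mathbf T_k$ to be the standard inclusion. The rank of the form is then $|I\cap J|$. The Harris–FKG inequality [13] states that decreasing subsets of a finite product of chains are nonnegatively correlated under the uniform measure. Therefore $|I\cap J|\ge|I||J|/M$. ∎
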